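# Inverse Linear Optimization without Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual inverse linear programming (CILP) asks us to predict the decisions of an agent who solves a linear program (LP) whose costs depend on a context in an unknown way. We study the setting where even the best linear cost model mispredicts a fraction OPT of the decisions, and these decisions may be adversarial. We give polynomial-time algorithms whose error is within a constant factor of OPT for LPs with exponentially many vertices. They need no margin or non-degeneracy assumption. When all variables share one weight vector and their features are rotation invariant, we obtain error $O(\mathrm{OPT})+\epsilon$ for **every** LP, using only a solver. When each variable has its own weights, we obtain error $(1+\delta)\mathrm{OPT}+\epsilon$, for any fixed $\delta>0$, for spanning trees, rankings, fractional knapsack and all other base polytopes. This holds under any unknown Gaussian-smoothed sub-Gaussian context distribution. Finally, assuming that noisy parities are hard to learn, the second model admits no constant factor for shortest paths.

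## 1 Introduction

In contextual inverse optimization, a learner sees contexts together with the decisions taken in them, but never the costs behind those decisions. Mishra, Raj and Vaswani (2024) reduce CILP to convex feasibility, and then to empirical risk minimization (ERM). One of their main aims is to dispense with *interpolation*, the assumption that some model explains every observation. This assumption rarely holds.

*Example 1*: A driver takes the cheapest route, where the cost of a road depends on its features. Some recorded trips include errands that no cost model explains.

*Example 2*: A planner ranks jobs according to the day's forecast. Some rankings are overridden by hand.

Without interpolation, Mishra et al. control a surrogate loss and a sub-optimality measure derived from it. We address the underlying question: *can an efficient learner predict the decisions themselves almost as often as the best cost model does?* We make the following contributions.

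**Contribution 1**: For shared weights, we reduce CILP to robust averaging (Section 4). For every LP, the resulting algorithm returns a cost model with error $O(\mathrm{OPT})+\epsilon$, where the constant is absolute. A standard-form LP with $m$ variables and $d$ features per variable needs $\tilde O(md/\epsilon)$ examples and solver calls.

**Contribution 2**: For separate weights, we reduce CILP to a convex feasibility problem whose variables are local comparisons (Section 5), and then to ERM (Section 6). This gives a polynomial-time approximation scheme for all base polytopes. It also covers LPs with polynomially many vertices, even if their constraints are unknown.

**Contribution 3**: We show that the second result needs a restriction on the LP (Section 7). With separate weights, shortest paths are hard to learn within any constant factor, even for Gaussian contexts.

## 2 Related Work

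**Inverse optimization**: Sun et al. (2023) and Mishra et al. (2024) minimize convex losses built from optimality conditions. Fatemi et al. (2026) give tight generalization bounds for noiseless data. Gupta et al. (2026) efficiently attain the optimal online regret, and Sakaue (2026) extends this to suboptimal agents. Those regret bounds measure differences in cost, which can be tiny even when every predicted decision is wrong. Oki and Sakaue (2026) treat M-convex sets online and pay $O(d\log d)$ per corrupted round. In contrast, we bound the probability of a wrong decision and lose only a constant factor, at the price of distributional assumptions.

**Two decisions**: The LP over $[0,1]$ encodes agnostic learning of halfspaces. Under Gaussian or spherical marginals, a constant factor (Awasthi et al., 2017) and an approximation scheme (Daniely, 2015) are known. Under standard hardness assumptions, no constant factor is possible for arbitrary marginals (Daniely, 2016; Tiegel, 2023), and the factor $1$ is impossible for Gaussian ones (Tiegel, 2023). Both restrictions carry over to CILP.

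**Polynomially many decisions**: For $k$-class linear classifiers, Diakonikolas, Iakovidis and Ma (2026) combine pairwise comparisons to obtain error $\tilde O(k^{3/2}\sqrt{\mathrm{OPT}})+\epsilon$ under the Gaussian. Diakonikolas, Kane and Ma (2026) obtain $\tilde O(k\,\mathrm{OPT})+\epsilon$ under log-concave marginals. Both the factor and the running time grow polynomially with $k$, whereas our $k$ can be exponential. Diakonikolas, Iakovidis, Kane and Ma (2026) boost weak learners to the factor $1+\delta$ for functions of a fixed number of halfspaces. They allow marginals that are smooth relative to the standard Gaussian, and their time is quasi-polynomial in the accuracy and smoothness parameters.

**Techniques**: Section 4 builds on spectral outlier removal (Klivans et al., 2009; Awasthi et al., 2017). Section 5 uses multiplicative weights (Freund and Schapire, 1997) in the manner of smooth boosting (Servedio, 2003). Section 6 uses $L_1$ regression (Kalai et al., 2008) in the smoothed model of Kane et al. (2013). The idea of growing a subspace and conditioning on it comes from Diakonikolas, Iakovidis, Kane and Zarifis (2025). The idea of certifying moment bounds through Talagrand's theorem comes from Diakonikolas, Hopkins, Pensia and Tiegel (2025). Section 7 adapts Daniely's (2016) use of polynomial approximations to parity.

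## 3 Problem Formulation

Let $P\subset\mathbb R^m$ be a polytope with at most $k$ vertices. A bounded standard-form LP has $k\le 2^m$. Define
$$\hat x(c):=\arg\min_{x\in P}\langle c,x\rangle ,$$
breaking ties in favor of the lexicographically smallest solution, which is a vertex.

The learner receives i.i.d. examples, each consisting of a context and a vertex $y$. *The law of $y$ given the context is arbitrary.* The error of a predictor is the probability that its output differs from $y$. We write OPT for the infimum of the error of $\hat x(c)$ over one of two classes of cost models.

**Shared weights**: The context is a matrix $Z\in\mathbb R^{m\times d}$, $d\ge2$, with one row of features per variable. The cost is $c=Z\theta$ for a unit vector $\theta$.

**Assumption 1.** $Z=Z_0A$, where $Z_0O$ has the law of $Z_0$ for every orthogonal $O$, and $A$ is an unknown $d\times d$ matrix with singular values in $[1,2]$.

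*Example*: Let $Z=SG\Sigma^{1/2}$, where $G$ has i.i.d. standard Gaussian entries. Here $S\neq0$ describes arbitrary correlations between variables, such as nearby roads, and $\Sigma\succ0$ is the feature covariance. Neither needs to be known. Whitening with $O(d)$ samples of a nonzero row gives Assumption 1 with high probability.

**Separate weights**: The context is $z\in\mathbb R^d$ and the cost is $c=\theta^\top z+\theta_0$, where $\theta\in\mathbb R^{d\times m}$. This is the linear model of Mishra et al., with an intercept.

**Assumption 2.** The law of $z$ is *$(\sigma,\Lambda)$-regular*: it has density at most $\Lambda$ with respect to the law $\mu$ of a $1$-sub-Gaussian vector $z^0+\sigma g^0$, where $g^0\sim N(0,I)$ is independent of $z^0$. Only $\sigma\in(0,1]$ and $\Lambda\ge1$ are known.

The standard Gaussian is $(1,1)$-regular. Running times count real arithmetic operations, and $C$ denotes absolute constants that may change between occurrences.

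### 3.1 Challenge in Predicting an Entire Decision

A decision is correct only if many comparisons are correct at once. One corrupted decision can corrupt all of them, while the learner's own mistakes may fall on different examples. Learning each comparison to error $O(\mathrm{OPT})$ therefore does not suffice. Convex margin losses do not suffice either, even for two decisions (Diakonikolas et al., 2020). The next section avoids both approaches.

## 4 Reduction to Robust Averaging

### 4.1 Reduction

We first show that, for any LP, the disagreements between two cost models point from one model toward the other. Fix unit vectors $\theta\ne\theta^*$ with $\langle\theta,\theta^*\rangle\ge0$. Let $\Pi$ be the projection onto $\theta^\perp$, and put
$$v=\frac{\Pi\theta^*}{|\Pi\theta^*|},\qquad x=\hat x(Z\theta),\qquad x^*=\hat x(Z\theta^*),\qquad X=\Pi Z^\top(x-x^*).$$

**Proposition 4.1.** *Under Assumption 1, the event $E=\{x\ne x^*\}$ has probability at most $k^2|\theta-\theta^*|$. There is a random variable $\omega$, positive on $E$, such that conditionally on $E$:*

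1. *$\langle X,v\rangle\ge0$;*
2. *$\langle X,v\rangle\ge\omega/16$ with probability at least $1/22$;*
3. *$X/\omega$ is $C$-sub-Gaussian.*

The proof is in Appendix B.1. The learner knows neither $\omega$ nor which decisions are corrupted. One convex program handles both difficulties. Take $N$ examples with $y_i\neq\hat x(Z_i\theta)$, and form $X_i=\Pi Z_i^\top(\hat x(Z_i\theta)-y_i)$. Omitting zero vectors from the sums, solve
$$\max_{w>0}\ \frac1N\sum_i\ln w_i\quad\text{s.t.}\quad\frac1N\sum_iw_iX_iX_i^\top\preceq I\tag{1}$$
to additive accuracy $1/200$. Set $u=\frac1N\sum_i\sqrt{w_i}\,X_i$. Rescaling the $X_i$ to unit length gives an equivalent program with $w_i\le N$, so this takes polynomial time.

**Proposition 4.2.** *There are absolute constants $C_0>1$ and $\kappa\in(0,1)$ with the following property. Suppose $\mathrm{err}(\theta)>C_0\,\mathrm{err}(\theta^*)$ and $N\ge C(d+\ln(1/\beta))$. Then $u\perp\theta$, $|u|\le1$, and $\langle u,v\rangle\ge\kappa$ with probability at least $1-\beta$.*

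### 4.2 Algorithm

> **Algorithm 1** (shared weights)
>
> Set $T=\lceil C\ln(2k/\epsilon)\rceil$ and $N=\lceil C(d+\ln(T/\beta))\rceil$. From each of $\theta_1=\pm(1,0,\dots,0)$, with $r_1=\sqrt2$, repeat for $t=1,\dots,T$:
>
> 1. Draw $\lceil2N/\epsilon\rceil$ examples. Keep the first $N$ that $\theta_t$ mispredicts. If there are fewer, end this run.
> 2. Compute $u$ from (1).
> 3. Normalize $\theta_t+\kappa r_tu/\sqrt2$ to obtain $\theta_{t+1}$. Set $r_{t+1}=r_t\sqrt{1-\kappa^2/2}$.
>
> **Output**: the iterate with the least error on $\lceil C\ln(T/\beta)/\epsilon\rceil$ fresh examples.

**Theorem 4.3.** *Under Assumption 1, for every polytope $P$, Algorithm 1 returns $\theta$ with*
$$\mathrm{err}(\theta)\le C\,(\mathrm{OPT}+\epsilon)$$
*with probability at least $1-\beta$. It uses $O\big(T(d+\ln(T/\beta))/\epsilon\big)$ examples, where $T=O(\ln(2k/\epsilon))$. Its iterations make one solver call per example, and the final selection evaluates each iterate on the validation sample. It accesses $P$ only through the solver, and its remaining work is polynomial in $d$, $m$, $\ln k$, $1/\epsilon$ and $\ln(1/\beta)$.*

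Proofs are in Appendix B.2. The contraction rate is an absolute constant, and no condition number of the LP enters. Since only a solver is used, $P$ can also be the integer hull of a combinatorial problem.

With separate weights, the symmetry behind Proposition 4.1 is lost. We next use the structure of the LP instead.

## 5 Reduction to Convex Feasibility

### 5.1 LPs Solvable by Comparisons

**Definition 5.1.** A *comparison solver of size $K$* for $P$ consists of:

- a set $\mathcal E=-\mathcal E$ of $K$ nonzero vectors;
- a map from each vertex $x$ to a set $\mathcal E(x)\subseteq\mathcal E$ of directions feasible at $x$;
- a decoder that maps each $R\subseteq\mathcal E$ to a vertex, and returns $x$ whenever $\mathcal E(x)\subseteq R$ and $R\cap-\mathcal E(x)=\emptyset$.

Both maps must be computable in polynomial time.

**Proposition 5.2.** *A polytope with $k$ listed vertices has a comparison solver with $K\le k^2$. The base polytope of a submodular function on $[m]$, given by a value oracle, has one with $K\le m^2$.*

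Base polytopes include those of spanning trees, matroid bases, top-$j$ selection and rankings. Fractional knapsack becomes one after scaling each variable by its weight and adding a slack variable.

**Theorem 5.3.** *Suppose Assumption 2 holds and $P$ has a comparison solver of size $K$. For $\delta,\epsilon,\beta\in(0,1)$, Algorithm 2 returns a randomized predictor with*
$$\mathrm{err}\le(1+\delta)\,\mathrm{OPT}+\epsilon$$
*with probability at least $1-\beta$. Training and prediction use $(2dK\Lambda/\epsilon)^{\mathrm{poly}(1/(\sigma\delta))}\,\mathrm{polylog}(2/\beta)$ examples, operations and calls to the two maps.*

The predictor always outputs a vertex, but it need not come from a single cost model.

### 5.2 Reduction

Let $s=\lceil6/\delta\rceil$ and $\gamma=1/s$. A *pattern* is a subset of $\mathcal E$ of size at most $s$, and $\mathcal I$ is the set of patterns. Two patterns *conflict* if one contains some $e$ and the other contains $-e$.

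For each pattern $I$ we learn a function $p_I(z)\in[0,1]$. It estimates whether every direction in $I$ increases the cost. We impose two families of affine tests $\ell_t(y,p)\le0$:

- **Covering**: for each pattern $I$, let $\ell_t=\mathbf 1\{I\subseteq\mathcal E(y)\}(1-p_I)$.
- **Packing**: for each tuple $I_1,\dots,I_j$ of pairwise conflicting patterns with $2\le j\le s$, let $\ell_t=s\big(\sum_ip_{I_i}-1\big)$.

Let $\mathcal T$ be the set of tests, and let $\ell(y,p)=\max_t\ell_t(y,p)$. There are $(K+1)^{O(s^2)}$ tests, however many vertices $P$ has.

**Proposition 5.4.** *From $p\in[0,1]^{\mathcal I}$, using $(K+1)^{O(s^2)}$ operations and calls, one can sample a vertex $\tilde x$ such that every vertex $y$ satisfies*
$$\Pr[\tilde x\ne y]\le\frac{(\ell(y,p)-\gamma)_+}{1-3\gamma}.$$

It therefore suffices to make the convex functional $\mathbb E(\ell(y,p(z))-\gamma)_+$ at most $\mathrm{OPT}+\epsilon/2$.

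### 5.3 Algorithm

Each example distributes at most one unit of weight among its tests. Hence a corrupted decision is charged only once, however many comparisons it violates.

> **Algorithm 2** (separate weights)
>
> Set $\lambda=1/(2s^5)$ and $T=\lceil4\ln(1+|\mathcal T|)/(\lambda\epsilon)\rceil$. For $n=1,\dots,T$:
>
> 1. Define the following functions of $(z,y)$:
> $$W^n_t=\exp\Big(\lambda\sum_{j<n}\big(\ell_t(y,p^j(z))-\gamma\big)\Big),\qquad\rho^n_t=\frac{W_t^n}{1+\sum_{t'}W_{t'}^n},\qquad q_I=\sum_t\rho_t^n\frac{\partial\ell_t}{\partial p_I}.$$
> 2. For each $I$, estimate $\mathbb E|q_I|$ to within $\epsilon_0=\epsilon/(12|\mathcal I|)$. If the estimate is at most $2\epsilon_0$, set $p_I^n=0$.
> 3. Otherwise, accept fresh examples with probability $|q_I|/s^2$ and label them $\mathbf 1\{q_I<0\}$. Obtain $p^n_I$ from Proposition 6.1, with $r=s$ and accuracy $1/(2s^3)$.
>
> **Output**: the rounding of Proposition 5.4 applied to $\bar p(z)=\frac1T\sum_np^n(z)$.

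The results of this section are proved in Appendices B.3–B.5.

### 5.4 Handling Unknown Constraints

When $k$ is polynomial, $P$ need not be known. Let $Y$ be the set of decisions seen in $O(k\ln(k/\beta)/\epsilon)$ examples, with $\epsilon\le1/2$. With probability $1-\beta$, it contains every vertex of probability at least $\epsilon/k$, so $\Pr[y\notin Y]\le\epsilon$. Conditioning on $y\in Y$ leaves the contexts $(\sigma,2\Lambda)$-regular. A cost vector that selects $y\in Y$ from $P$ also selects it from $\mathrm{conv}(Y)$. Applying Theorem 5.3 to $\mathrm{conv}(Y)$ therefore gives error $(1+\delta)\mathrm{OPT}+2\epsilon$.

## 6 Reduction to Empirical Risk Minimization

Algorithm 2 reweights the contexts by polynomially large factors that depend on the adversary. Its subroutine must therefore run in time polynomial in $\Lambda$, without knowing $\mu$.

**Proposition 6.1.** *Let $(z,l)\in\mathbb R^d\times\{0,1\}$, where $z$ is $(\sigma,\Lambda)$-regular. Using $(2d\Lambda)^{\mathrm{poly}(r/(\sigma\delta))}\,\mathrm{polylog}(2/\beta)$ examples and operations, one can find $h:\mathbb R^d\to[0,1]$ such that, with probability at least $1-\beta$,*
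$$\mathbb E|h(z)-l|\le\inf_\chi\mathbb E|\chi(z)-l|+\delta .$$
*Here $\chi$ ranges over indicators of intersections of at most $r$ affine halfspaces.*

The proof (Appendix B.6) builds features and then minimizes an absolute loss. The obstacle is that reweighting can concentrate the data near unknown hyperplanes. To find them, we add Gaussian noise to the context and try to predict that noise, which is possible near such a hyperplane. An entropy argument shows that prediction can succeed in only $O(1+\ln\Lambda)$ directions for fixed $r,\sigma,\delta$. We handle those directions by enumeration and the rest by polynomials.

## 7 Hardness for Shortest Paths

In the problem of learning parity with noise (LPN), one sees uniform $b\in\{0,1\}^n$ together with $\bigoplus_{i\in S}b_i$, flipped independently with probability $\eta$. We assume that for every constant $\eta\in(0,1/2)$, no algorithm running in time $2^{n^{2/3}}$ recovers every $S$ with probability $1/2$. The best known time is $2^{O(n/\log n)}$ (Blum et al., 2003).

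**Theorem 7.1.** *Under this assumption, for every constant $C\ge1$, no learner with training and prediction time $\mathrm{poly}(d,m)$ attains error $C\cdot\mathrm{OPT}+1/100$ with probability $2/3$ in the separate-weights model. This holds even for shortest paths in series-parallel acyclic graphs with $z\sim N(0,I)$.*

The proof is in Appendix B.7.

## 8 Discussion

Dropping interpolation costs only a constant factor in decision error for every LP with shared weights and rotation-invariant features. With separate weights and regular contexts, it costs a factor $1+\delta$ for base polytopes, while shortest paths admit no constant factor. These results are theoretical: the constant in Theorem 4.3 and the exponent in Theorem 5.3 are large, and we have not run experiments. It remains open whether Theorem 4.3 extends to i.i.d. log-concave features, and whether its factor can be lowered to $1+\delta$.

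## References

- Awasthi, Balcan, Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.
- Blum, Kalai, Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*, 2003.
- Blumer, Ehrenfeucht, Haussler, Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Daniely. A PTAS for agnostically learning halfspaces. *COLT*, 2015.
- Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.
- Diakonikolas, Hopkins, Pensia, Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*, 2025.
- Diakonikolas, Iakovidis, Kane, Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
- Diakonikolas, Iakovidis, Kane, Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025.
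- Diakonikolas, Iakovidis, Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.
- Diakonikolas, Kane, Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
- Diakonikolas, Kontonis, Tzamos, Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*, 2020.
- Fatemi, Maskan, Sra, Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.
- Freund, Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- Fujishige. *Submodular Functions and Optimization*. Elsevier, 2005.
- Gupta, Guruganesh, Lin, Mirrokni, Paes Leme, Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.
- Kalai, Klivans, Mansour, Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.
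- Kane, Klivans, Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. *COLT*, 2013.
- Klivans, Long, Servedio. Learning halfspaces with malicious noise. *JMLR*, 2009.
- Mishra, Raj, Vaswani. From inverse optimization to feasibility to ERM. *ICML*, 2024.
- Oki, Sakaue. Finite and corruption-robust regret bounds in online inverse linear optimization under M-convex action sets. arXiv:2602.01682, 2026.
- Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
- Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 2003.
- Sun, Liu, Li. Maximum optimality margin: a unified approach for contextual linear programming and inverse linear programming. *ICML*, 2023.
- Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
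- Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.
- Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.

---

# Supplementary material

**Organization of the Appendix**

- A: Definitions
- B: Theoretical Results

## A Definitions

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. A vector $X$ is *$b$-sub-Gaussian* if $\Pr[|\langle v,X\rangle|>bt]\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$. Halfspaces may be open, closed, empty or the whole space. We use three published results.

**Fact A.1** (Vershynin, 2012). A uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ is $C$-sub-Gaussian. For $N\ge d$ i.i.d. $b$-sub-Gaussian vectors in $\mathbb R^d$, we have $\frac1N\sum_iX_iX_i^\top\preceq Cb^2I$ with probability at least $1-2e^{-N}$.

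**Fact A.2** (Talagrand, 2014, Theorems 2.2.27 and 2.4.1). Let $z$ be $1$-sub-Gaussian and let $\mathcal N$ be a seminorm. Put $a=\mathbb E\mathcal N(g)$ for $g\sim N(0,I)$, and $b=\max_{|u|=1}\mathcal N(u)$. Then $\Pr[\mathcal N(z)>C(a+bt)]\le2e^{-t^2}$ for $t\ge0$.

**Fact A.3** (Blumer et al., 1989). For a class of VC dimension $D$, with probability $1-\beta$, a sample of size $C\alpha^{-1}(D\ln(2/\alpha)+\ln(2/\beta))$ meets every member of measure greater than $\alpha$.

## B Theoretical Results

### B.1 Proof of Proposition 4.1

Let $a=A\theta/|A\theta|$ and $a^*=A\theta^*/|A\theta^*|$, so that $x=\hat x(Z_0a)$ and $x^*=\hat x(Z_0a^*)$. Write $a^*=a\cos\alpha+v_0\sin\alpha$, where $v_0\perp a$ is a unit vector. Let $\psi\in(0,\pi/2]$ be the angle between $\theta$ and $\theta^*$. The map $A$ does not shrink areas and at most doubles lengths. Hence $\sin\alpha\ge\frac14\sin\psi>0$.

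Put $X_0=Z_0^\top(x-x^*)$. On $E$ we have $X_0\neq0$. Otherwise both vertices would be optimal for both costs, and tie-breaking would force $x=x^*$. Optimality gives
$$s:=-\langle X_0,a\rangle\ge0,\qquad s^*:=\langle X_0,a^*\rangle\ge0 .$$

For any fixed pair of vertices, $Z_0^\top(x'-x'')$ has a uniform direction when it is nonzero. This has two consequences. First, $E=\{s^*>0\}$ up to a null set. Second, $\Pr[E]\le\binom k2\alpha/\pi$. Since $\alpha\le\frac\pi2|a-a^*|\le2\pi|\theta-\theta^*|$, the bound on $\Pr[E]$ follows.

**Part 1.** Since $\cos\psi\ge0$,
$$\sin\psi\,\langle X,v\rangle=\langle Z^\top(x-x^*),\theta^*-\theta\cos\psi\rangle\ge|A\theta^*|\,s^*\ge s^*\ge0.\tag{2}$$

**Part 3.** Let $\xi$ be the component of $X_0$ orthogonal to $a$ and $a^*$. Define
$$S=\frac{s+s^*}{\sin\alpha},\qquad\omega=\max\Big\{S,\frac{|\xi|}{\sqrt{d-1}}\Big\}.$$
Then $|\langle X_0,a\rangle|\le S$ and $|\langle X_0,v_0\rangle|=|s^*+s\cos\alpha|/\sin\alpha\le S$. In particular, $\omega>0$ on $E$.

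Orthogonal maps that fix $a$ and $a^*$ preserve $E$, $S$ and $|\xi|$. Given these, $\xi/\omega$ is therefore uniform on a sphere of radius at most $\sqrt{d-1}$ in dimension $d-2$. It vanishes if $d=2$. By Fact A.1, $X_0/\omega$ is $C$-sub-Gaussian given $E$. So is $X/\omega=\Pi A^\top X_0/\omega$.

**Part 2.** We first show that
$$\Pr[S\ge\omega/2\mid E]\ge p_0:=3/32.\tag{3}$$
For fixed $a$ and $\alpha$, the law of $(\mathbf 1_E,s,s^*,|\xi|)$ does not depend on $v_0$. We may thus draw $v_0$ uniformly from the unit sphere of $a^\perp$ and condition on $Z_0$. This fixes $x$. Define
$$\varphi(v')=\max_{x'\in P}\ \langle Z_0(a\cos\alpha+v'\sin\alpha),\,x-x'\rangle .$$
Then $\varphi(v_0)=s^*$. Let $Y$ be the projection of $X_0$ onto $a^\perp$. Taking $x'=x^*$ gives
$$\varphi(v')\ge\varphi(v_0)+\sin\alpha\,\langle Y,v'-v_0\rangle .$$

Let $G(v_0)=\Pr_{v'}[\varphi(v')>\varphi(v_0)]$, where $v'$ is an independent copy of $v_0$. If $S<\omega/2$, then $Y\ne0$ and
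$$\langle Y,v_0\rangle\le S<\frac{|Y|}{2\sqrt{d-1}}.$$
The symmetric variable $\sqrt{d-1}\,\langle Y,v'\rangle/|Y|$ has variance $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $p_0$. Thus $S<\omega/2$ implies $G(v_0)\ge p_0$.

The set $\{G<p_0\}$ is an upper level set of $\varphi$, and by the definition of $G$ it has measure at least $p_0$. The set $E=\{\varphi>0\}$ is also an upper level set. The two sets are nested, so their intersection has measure at least $p_0\Pr[E\mid Z_0]$. Averaging over $Z_0$ proves (3).

Finally, multiply $Z_0$ by the reflection that exchanges $a$ and $a^*$. This exchanges $s$ and $s^*$ and preserves $E$, $S$ and $\omega$. So, given $E$, both $S\ge\omega/2$ and $s^*\ge s$ hold with probability at least $3/64>1/22$. In that case (2) gives
$$\langle X,v\rangle\ge\frac{S\sin\alpha}{2\sin\psi}\ge\frac S8\ge\frac\omega{16}.\qquad\blacksquare$$

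### B.2 Proofs of Proposition 4.2 and Theorem 4.3

*Proof of Proposition 4.2.* Clearly $u\perp\theta$. The constraint in (1) and Cauchy–Schwarz give $|u|\le1$.

Let $\zeta=1/C_0$, to be fixed below. Call a mispredicted example *clean* if $y=x^*$. A clean example lies in $E$, and its vector $X_i$ is the vector $X$ of Proposition 4.1. Call it *useful* if also $\langle X,v\rangle\ge\omega/16$.

We have $|\Pr[E]-\mathrm{err}(\theta)|\le\mathrm{err}(\theta^*)\le\zeta\,\mathrm{err}(\theta)$. Given a misprediction, it follows that:

- the example is unclean with probability at most $\zeta$;
- it is useful with probability at least $(1-\zeta)/22-\zeta$;
- the vector $\mathbf 1\{\text{clean}\}X/\omega$ is $C$-sub-Gaussian, with $C$ independent of $\zeta$, because $\Pr[E]\le2\,\mathrm{err}(\theta)$.

Let $B\ge1$ be the absolute bound that Fact A.1 gives for this vector. Set $\kappa=1/(24000\sqrt B)$ and $\zeta=\kappa^2/2$. By Hoeffding's inequality and Fact A.1, the following hold with probability $1-\beta$. At most $2\zeta N$ examples are unclean, and at least $N/25$ are useful. Moreover, the weights $w'_i=\mathbf 1\{i\text{ clean}\}/(B\omega_i^2)$ satisfy the matrix constraint in (1).

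The point $(199w+w')/200$ is then feasible. Near-optimality of $w$ gives
$$\frac1N\sum_i\ln\Big(1+\frac{w_i'}{199w_i}\Big)\le\ln\frac{200}{199}+\frac1{200}<\frac{\ln2}{50}.$$
So at most $N/50$ indices have $w_i<w_i'/199$. At least $N/50$ useful indices therefore satisfy $\sqrt{w_i}\langle X_i,v\rangle\ge1/(16\sqrt{199B})$. Together they contribute at least $2\kappa$ to $\langle u,v\rangle$. The other clean indices contribute nonnegative terms. By Cauchy–Schwarz, the unclean ones contribute at least $-\sqrt{2\zeta}=-\kappa$. $\blacksquare$

*Proof of Theorem 4.3.* Choose $\theta^*$ with $\eta:=\mathrm{err}(\theta^*)\le\mathrm{OPT}+\epsilon$. Consider a run with $|\theta_1-\theta^*|\le\sqrt2$. Call an iterate *good* if its error is at most $C_0\eta+\epsilon$.

Suppose $\theta_t$ is not good and $\Delta:=|\theta_t-\theta^*|\le r_t$. Except with probability $\beta/(2T)$, Step 1 finds $N$ mispredictions and the conclusion of Proposition 4.2 holds. Since $\Delta\le\sqrt2$, we have $\sin\psi\ge\Delta/\sqrt2$. Therefore
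$$\Big|\theta_t+\frac{\kappa r_t}{\sqrt2}u-\theta^*\Big|^2\le\Delta^2-\kappa^2r_t\Delta+\frac{\kappa^2r_t^2}2\le\Big(1-\frac{\kappa^2}2\Big)r_t^2 .$$
The last step uses convexity in $\Delta\in[0,r_t]$. As $u\perp\theta_t$, normalization is the projection onto the unit ball. Hence $|\theta_{t+1}-\theta^*|\le r_{t+1}$.

If no earlier iterate is good, Proposition 4.1 gives $\mathrm{err}(\theta_T)\le\eta+k^2r_T\le\eta+\epsilon$. So some iterate is good. By Chernoff's bound, with probability $1-\beta/2$, every validation error lies between $\mathrm{err}/2-\epsilon$ and $2\,\mathrm{err}+\epsilon$. The output then has error at most $4(C_0\eta+2\epsilon)$. $\blacksquare$

### B.3 Proof of Proposition 5.2

For listed vertices, let $\mathcal E(x)=\{x'-x:x'\ne x\text{ a vertex}\}$ and let $\mathcal E$ be the union of these sets. The decoder returns a vertex $x'$ with $\mathcal E(x')\subseteq R$, or a default vertex if there is none. If $R$ satisfies the conditions for $x$, then $x$ qualifies. No other $x'$ does, because $x-x'\in\mathcal E(x')\cap-\mathcal E(x)$.

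Now let $P=\{x:x(S)\le f(S)\ \forall S,\ x([m])=f([m])\}$, where $f$ is submodular and $f(\emptyset)=0$. The sets that are tight at a vertex $x$ are closed under union and intersection, and they include a chain with one set of each size (Fujishige, 2005). Let $D_i$ be the smallest tight set containing $i$. Take
$$\mathcal E=\{\mathbf 1_i-\mathbf 1_j:i\ne j\},\qquad\mathcal E(x)=\{\mathbf 1_i-\mathbf 1_j:j\in D_i\setminus\{i\}\}.$$
These directions are feasible at $x$. Submodular minimization computes them in polynomial time.

Given $R$, put $S_i=\{j:\mathbf 1_i-\mathbf 1_j\in R\}$. Form the vector with coordinates $f(S_i\cup\{i\})-f(S_i)$. Return it if it is a vertex, which can be checked by greedily building a tight chain. Otherwise return a default vertex.

Suppose $R$ satisfies the conditions for $x$. Then $D_i\setminus\{i\}\subseteq S_i\subseteq N_i$, where $N_i=\{j:i\notin D_j\}$ is the largest tight set avoiding $i$. The chain supplies a tight set $S\not\ni i$ with $S\cup\{i\}$ tight. Hence $D_i\setminus\{i\}=D_i\cap S$ and $N_i\cup\{i\}=N_i\cup(S\cup\{i\})$ are tight. The marginal value of $i$ thus equals $x_i$ at both $D_i\setminus\{i\}$ and $N_i$. By submodularity, it equals $x_i$ at $S_i$. $\blacksquare$

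### B.4 Proof of Proposition 5.4

If some packing test has value at least $1$, output any vertex, since the claimed bound is then at least $1$. Otherwise, every tuple of at most $s$ pairwise conflicting patterns satisfies
$$\textstyle\sum_ip_{I_i}\le1+\gamma.\tag{4}$$
Define $a(x)=\min\{p_I:I\in\mathcal I,\ I\subseteq\mathcal E(x)\}$. The covering tests give $\ell(y,p)\ge1-a(y)$. Call a vertex $x$ *heavy* if $a(x)>2\gamma$.

**There are few heavy vertices.** For distinct vertices $x,x'$, some $e\in\mathcal E(x)$ has $-e\in\mathcal E(x')$. Indeed, no vertex has two opposite feasible directions, so otherwise $\mathcal E(x)\cup\mathcal E(x')$ would decode to both $x$ and $x'$.

Given $j\le s$ distinct vertices, choose one such direction for each pair. This yields pairwise conflicting patterns $I_i\subseteq\mathcal E(x_i)$, so $\sum_{i\le j}a(x_i)\le1+\gamma$ by (4). In particular, fewer than $s$ vertices are heavy.

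**They can be found.** Fix a heavy vertex $x$ and start from $J=\emptyset$. While some $e\in\mathcal E(x)$ has $p_{J\cup\{-e\}}>2\gamma$, record the pattern $J\cup\{-e\}$ and add $e$ to $J$. The recorded patterns conflict pairwise. By (4), the process stops after at most $s-1$ steps.

At that point, the set $R_J=\{e:p_{J\cup\{e\}}>2\gamma\}$ avoids $-\mathcal E(x)$. It contains $\mathcal E(x)$ because $x$ is heavy. So decoding $R_J$ for all $|J|\le s-1$, and evaluating $a$ on the results, finds every heavy vertex.

**Rounding.** Output each heavy vertex $x$ with probability
$$\min\Big\{1,\frac{a(x)-2\gamma}{1-3\gamma}\Big\},$$
and give the remaining probability to any vertex. This is valid. With one heavy vertex it is clear, and with two or more, $\sum_x(a(x)-2\gamma)\le1+\gamma-4\gamma$. A heavy $y$ is missed with probability at most $(1-a(y)-\gamma)_+/(1-3\gamma)$. For any other $y$, this expression is at least $1$. $\blacksquare$

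### B.5 Proof of Theorem 5.3

Fix any cost model $c(z)$, with error $\eta$. Let $\chi_e(z)=1$ if the vector $(\langle c(z),e\rangle,e)$ is lexicographically positive, and $0$ otherwise. Each $\chi_e$ is a halfspace indicator, and $\chi_e+\chi_{-e}=1$. Moreover, $\chi_e(z)=1$ for every $e\in\mathcal E(\hat x(c(z)))$. With $\chi_I=\prod_{e\in I}\chi_e$, it follows that
$$\ell_t(y,\chi(z))\le\mathbf 1\{y\ne\hat x(c(z))\}\quad\text{for every test }t.\tag{5}$$

Fix a round $n$, and let $M_n=\mathbb E\sum_t\rho^n_t$. The coefficients of each test have absolute sum at most $s^2$. Hence $|q_I|\le s^2$ and $\sum_I\mathbb E|q_I|\le s^2M_n$. Run every estimate and subroutine with failure probability $\beta/(4T|\mathcal I|)$, and assume that all succeed.

In Step 3 we have $\mathbb E|q_I|\ge\epsilon_0$. So the acceptance rate is at least $\epsilon_0/s^2$, and the accepted contexts are $(\sigma,\Lambda s^2/\epsilon_0)$-regular. With $l=\mathbf 1\{q_I<0\}$, the identity $q_Ih=|q_I|(|h-l|-l)$ holds for all $h\in[0,1]$. Therefore
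$$\mathbb E[q_Ip_I^n]\le\mathbb E[q_I\chi_I]+\frac{\mathbb E|q_I|}{2s^3}+3\epsilon_0 .$$
This also holds when Step 2 sets $p_I^n=0$, since then $\mathbb E|q_I|\le3\epsilon_0$. Sum over $I$, and use (5) and $\sum_t\rho_t^n\le1$:
$$\mathbb E\sum_t\rho_t^n\,\ell_t(y,p^n(z))\le\eta+\frac\gamma2M_n+\frac\epsilon4.\tag{6}$$

Let $\Phi_n=\ln(1+\sum_tW_t^n)$. We have $|\ell_t-\gamma|\le s^2$ and $\lambda s^4=\gamma/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\Phi_{n+1}-\Phi_n\le\lambda\sum_t\rho_t^n\big(\ell_t(y,p^n(z))-\gamma/2\big).$$
By (6), the right side has expectation at most $\lambda(\eta+\epsilon/4)$. Since the tests are affine, $\Phi_{T+1}\ge\lambda T(\ell(y,\bar p(z))-\gamma)_+$. Hence
$$\mathbb E(\ell(y,\bar p(z))-\gamma)_+\le\eta+\frac\epsilon4+\frac{\ln(1+|\mathcal T|)}{\lambda T}\le\eta+\frac\epsilon2 .$$
Take the infimum over cost models. Then apply Proposition 5.4 and $1/(1-3\gamma)\le1+\delta\le2$. There are at most $T|\mathcal I|$ calls to Proposition 6.1, which gives the stated running time. $\blacksquare$

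### B.6 Proof of Proposition 6.1

Let $\nu$ be the law of $z$, and put $L=1+\ln\Lambda$. Throughout, "poly" means a polynomial in $r/(\sigma\delta)$, and $\mathsf P$ denotes any quantity bounded by $(2d\Lambda)^{\mathrm{poly}}$. Let $g\sim N(0,I)$ be independent of $z$. The symbols introduced below, including $\kappa$, are local to this proof.

Since $\nu\le\Lambda\mu$, integrating the tail in Fact A.2 gives
$$\|\mathcal N(z)\|_p\le C\big(a+b\sqrt{L+p}\big).\tag{7}$$
In particular, $\|\langle v,z\rangle\|_p\le C\sqrt{L+p}$ for unit $v$. Also, $\mathbb E|\Pi_Vz|^2\le C_1(\dim V+L)$ for every subspace $V$, where $C_1$ is absolute.

**Lemma B.1.** *For an integer $t\le\mathrm{poly}$, one can find in time $\mathsf P$, with probability $0.99$, a subspace $U$ of dimension at most $D=(C(L+t))^t$ such that $\|\langle v,z\rangle\|_{2t}\le C\sqrt t$ for all unit $v\perp U$.*

*Proof.* Consider the linear functionals $\tilde{\mathbb E}$ on forms of degree $2t$ in $v$ that are nonnegative on squares and satisfy $\tilde{\mathbb E}|v|^{2t}=1$. They form a compact convex set with a semidefinite description. The set contains the evaluations at unit vectors, and its members map monomials into $[-1,1]$.

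Fix $\tilde{\mathbb E}$, and let $S=\tilde{\mathbb E}[vv^\top|v|^{2t-2}]\succeq0$. The form $z\mapsto\tilde{\mathbb E}\langle v,z\rangle^{2t}$ is even and nonnegative. It is convex, because its second directional derivatives are values of $\tilde{\mathbb E}$ on squares. Its $2t$-th root $\mathcal N$ is therefore a seminorm.

We have $\mathbb E\mathcal N(g)^{2t}=(2t-1)!!\le(2t)^t$. For unit $u$, the form $|v|^{2t-2}-\langle v,u\rangle^{2t-2}$ is a sum of squares, so $\mathcal N(u)^{2t}\le u^\top Su$. With $M(v)=\mathbb E\langle v,z\rangle^{2t}$, (7) gives
$$\tilde{\mathbb E}M\le(Ct)^t+D\lambda_{\max}(S)=(Ct)^t+\max_{Q\succeq0,\ \mathrm{tr}\,Q\le D}\langle Q,S\rangle .$$
By the minimax theorem, a single $Q$ works for all $\tilde{\mathbb E}$.

Estimate the coefficients of $M$ with total absolute error at most $1$. Solve the resulting semidefinite saddle-point problem, of size $(2d)^{O(t)}$, to accuracy $1$. This gives $Q\succeq0$ with $\mathrm{tr}\,Q\le D$ and $M(v)\le(Ct)^t+3+v^\top Qv$ for all unit $v$. Let $U$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $1$. $\square$

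**Lemma B.2.** *Let $1\le R,1/\alpha\le\mathrm{poly}$. In time $\mathsf P$, with probability $0.99$, one can find a vector $\pi$ of $\mathsf P$ real polynomials, including the constant $1$, with the following properties. For every $\tau\in[0,1]$ and $\bar z=z+\tau g$, we have $\mathbb E|\pi(\bar z)|^{4r}\le\mathsf P$. For every $|\omega|\le R$, there is a complex vector $w_\omega$ with $|w_\omega|\le e^{R^2}$ and*
$$\|e^{i\langle\omega,\bar z\rangle}-w_\omega^\top\pi(\bar z)\|_{2r}\le\alpha .$$

*Proof.* Let $T_n(X)=\sum_{j<n}(iX)^j/j!$. For real $X$,
$$\|e^{iX}-T_n(X)\|_{4r}\le(e\|X\|_{4rn}/n)^n.\tag{8}$$
For a large constant $C'$, set $n_2=\lceil C'rR^2+\log_2(3/\alpha)\rceil$ and $n_1=n_2+\lceil C'R\sqrt L\rceil$. Take $U$ from Lemma B.1 with $t=2rn_2$.

Split $\langle\omega,\bar z\rangle=X_1+X_2$ along $U$ and $U^\perp$. Then
$$\|X_1\|_{4rn_1}\le CR\sqrt{L+rn_1},\qquad\|X_2\|_{4rn_2}\le CR\sqrt{rn_2}.$$
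For $j=1,2$, the right side of (8) at $(X_j,n_j)$ is therefore at most $2^{-n_j}\le\alpha/3$. By Hölder's inequality, $T_{n_1}(X_1)T_{n_2}(X_2)$ is the required approximation.

Choose orthonormal coordinates on $U$ and $U^\perp$. Let $\pi$ list the monomials of degree below $n_1$ in the former and below $n_2$ in the latter. There are at most $(1+D)^{n_1}(1+d)^{n_2}$ of them. This is $\mathsf P$, because
$$n_1\ln(1+D)\le\mathrm{poly}\cdot\sqrt L\ln(1+L)\le\mathrm{poly}\cdot L .$$
With $n=n_1+n_2$, each monomial has $4r$-th moment at most $(C(L+rn))^{2rn}$, which is $\mathsf P$ for the same reason. Finally, the coefficient of the monomial with exponent $\mathbf j$ has modulus $|\omega^{\mathbf j}|/\mathbf j!$. The squares of these moduli sum to at most $e^{|\omega|^2}$. $\square$

**Parameters.** Set
$$\kappa=\frac\delta{250r},\quad\tau=\frac{\kappa\sigma}4,\quad R=\frac2{\tau\kappa},\quad M=\frac C{\kappa^2},\quad\alpha=\frac{\kappa^2}{2MR},\quad H=MRe^{R^2},$$
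and take $\pi$ from Lemma B.2.

Estimate $\mathbb Ezz^\top$ to operator error $1$. Let $V_0$ be spanned by the eigenvectors of the estimate with eigenvalue above $2C_1+1$. Then $2C_1\dim V_0\le C_1(\dim V_0+L)$, so $\dim V_0\le L$. Also, $\mathbb E\langle v,z\rangle^2\le2C_1+2$ for unit $v\perp V_0$.

**Growing the subspace.** Start from $V=V_0$ and repeat the following two steps. Abort if $\dim V$ exceeds $d_{\max}=17L/\kappa^2$.

*Cover.* Draw $n_0=\lceil Cd_{\max}\alpha^{-1}\ln(2/\alpha)\rceil$ contexts. For each labeling of them that is realized by a halfspace depending only on $\Pi_Vz$, keep one such halfspace. Add the constant $1$, and call the list $\mathcal B$. Checking all labelings by linear programming takes time $\mathsf P$, since $n_0\le\mathrm{poly}\cdot L$. Symmetric differences of these halfspaces have VC dimension $O(d_{\max})$. By Fact A.3, every halfspace depending only on $\Pi_Vz$ is within $\alpha$ of a member of $\mathcal B$ in $L_1(\nu)$.

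*Predict the noise.* Define $\Psi_\tau=\big(b(z)\pi_j(z+\tau g)\big)_{b\in\mathcal B,\,j}$ and $\Gamma=\mathbb E\Psi_\tau\Psi_\tau^\top+H^{-2}I$. Consider
$$\max\big\{\mathbb E[\langle v,g\rangle\langle w,\Psi_\tau\rangle]:\ v\perp V,\ |v|=1,\ w^\top\Gamma w\le1\big\}.\tag{9}$$
This is the top singular value of $\mathbb E[\Pi_{V^\perp}g\Psi_\tau^\top]\Gamma^{-1/2}$. All entries to be estimated have variance $\mathsf P$, and $\Gamma\succeq H^{-2}I$. So $\mathsf P$ samples suffice either to certify that (9) is at most $2\kappa$, or to find a feasible pair of value at least $\kappa$. In the first case, or if $V=\mathbb R^d$, stop. In the second case, add $v$ to $V$.

We choose the sample sizes so that all these steps succeed together with probability $0.9$, and we assume that they do.

**Lemma B.3.** *At most $16L/\kappa^2$ directions are added. In particular, the procedure does not abort.*

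*Proof.* Suppose orthonormal directions $v_1,\dots,v_n$ are added, giving subspaces $V_1,\dots,V_n$. Let $f_j=\langle w,\Psi_\tau\rangle$ be the predictor found in step $j$. It is a function of $z+\tau g$ and $\Pi_{V_{j-1}}z$, and it satisfies $\mathbb Ef_j^2\le1$ and $\mathbb E[f_j\langle v_j,g\rangle]\ge\kappa$. We treat these objects as fixed and evaluate them at a fresh point.

Let $\mathbb P$ be the law of the independent triple $(z^0,g^0,g)$, with $z=z^0+\sigma g^0$. Let $\mathbb Q$ have density $(d\nu/d\mu)(z)\le\Lambda$ with respect to $\mathbb P$. Under $\mathbb Q$, the pair $(z,g)$ has the law used above. Put
$$(a,b)=\frac{(\sigma,\tau)}{\sqrt{\sigma^2+\tau^2}},\qquad\zeta=ag^0+bg,\qquad\xi=ag-bg^0 .$$
Under $\mathbb P$, the vectors $\zeta$ and $\xi$ are standard Gaussian, and $z^0,\zeta,\xi$ are independent. Moreover, $g=a\xi+b\zeta$ and $z+\tau g=z^0+\sqrt{\sigma^2+\tau^2}\,\zeta$. So $f_j$ is a function of $(z^0,\zeta,\Pi_{V_{j-1}}\xi)$, and $\xi_j=\langle v_j,\xi\rangle$ is independent of this triple. Hence, for every $\lambda>0$,
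$$\mathbb E_{\mathbb P}\exp\sum_j\big(\lambda f_j\xi_j-\lambda^2f_j^2/2\big)=1 .$$
Under $\mathbb Q$ this expectation is at most $\Lambda$. Jensen's inequality with $\lambda=\sqrt{2L/n}$ gives $\sum_j\mathbb E_{\mathbb Q}f_j\xi_j\le\sqrt{2nL}$.

In the same way, $\mathbb E_{\mathbb P}\exp(\frac14\sum_j\langle v_j,\zeta\rangle^2)=2^{n/2}$ gives $\mathbb E_{\mathbb Q}\sum_j\langle v_j,\zeta\rangle^2\le4L+2n$. Since $b\le\kappa/4$, Cauchy–Schwarz yields
$$\kappa n\le\sqrt{2nL}+\frac\kappa4\sqrt{n(4L+2n)}\le2\sqrt{nL}+\frac{\kappa n}2 .$$
Thus $n\le16L/\kappa^2$. $\square$

From now on, $V$ and $\mathcal B$ are the final ones. Let $W$ be an independent random variable with the Fejér density
$$f(x)=\frac{1-\cos Rx}{\pi Rx^2}=\frac1{2\pi}\int_{-R}^R\Big(1-\frac{|\omega|}R\Big)e^{i\omega x}\,d\omega ,\tag{10}$$
where $\pi$ in the denominators is the usual constant. Let $F$ be its distribution function. Then $f\le R/2\pi$ and $\Pr[|W|>x]\le2/(Rx)$. In particular, $\Pr[|W|>\tau]\le\kappa$.

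**Lemma B.4.** *Let $Y=u(z)+\langle v,z\rangle$, where $u$ is an affine function of $\Pi_Vz$ and $v\perp V$ is a unit vector. For each $\tau'\in\{0,\tau\}$, there are a random variable $G\in[0,1]$ and a vector $w$ with $|w|\le H$ such that*
$$\mathbb E|F(Y+\tau'\langle v,g\rangle)-G|\le\kappa^2,\qquad\|G-\langle w,\Psi_{\tau'}\rangle\|_{2r}\le\kappa^2 .$$
*Moreover, $\Pr[|Y|\le\tau]\le120\kappa$.*

*Proof.* Put $X=\langle v,z+\tau'g\rangle$. Since $v\perp V_0$, we have $\mathbb EX^2\le C$. Note that
$$F(u+X)=\int f(X+x)\,\mathbf 1\{u\ge x\}\,dx .$$
Let $b_x$ be the first member of $\mathcal B$ within $\alpha$ of $\mathbf 1\{u\ge x\}$. Define
$$G=\int_{-M}^Mf(X+x)\,b_x(z)\,dx\in[0,1].$$
Then $\mathbb E|F(u+X)-G|\le\Pr[|W-X|>M]+MR\alpha\le\kappa^2$, provided the constant in $M$ is large enough.

Next, substitute (10) into $G$. Replace each $e^{i\omega X}$ by its approximation from Lemma B.2, and take real parts. The absolute weights in this double integral total at most $MR$. The result is therefore $\langle w,\Psi_{\tau'}\rangle$ with $|w|\le H$, and its error in $L_{2r}$ is at most $MR\alpha\le\kappa^2$.

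For the last claim, take $\tau'=\tau$ and write $g_v=\langle v,g\rangle$. We have $w^\top\Gamma w\le(1+\kappa^2)^2+1\le4$. The stopping rule then gives $\mathbb E[g_v\langle w,\Psi_\tau\rangle]\le4\kappa$. Since $\|F(Y+\tau g_v)-\langle w,\Psi_\tau\rangle\|_2\le\kappa+\kappa^2$, we obtain $\mathbb E[g_vF(Y+\tau g_v)]\le6\kappa$.

Let $\phi$ be the standard normal density. As $g_v$, $Y$ and $W$ are independent,
$$\mathbb E[g_vF(Y+\tau g_v)]=\mathbb E\Big[g_v\mathbf 1\Big\{g_v\ge\frac{W-Y}\tau\Big\}\Big]=\mathbb E\,\phi\Big(\frac{W-Y}\tau\Big)\ge\phi(2)(1-\kappa)\Pr[|Y|\le\tau].$$
The claim follows from $\phi(2)(1-\kappa)\ge1/20$. $\square$

**Completing the proof.** We claim that every halfspace indicator $\chi$ has $G\in[0,1]$ and $|w|\le H$ with
$$\mathbb E|\chi-G|\le122\kappa,\qquad\|G-\langle w,\Psi_0\rangle\|_{2r}\le\kappa^2 .$$
If $\chi$ depends only on $\Pi_Vz$, take $G\in\mathcal B$. Otherwise, after scaling, $\chi$ is $\mathbf 1\{Y>0\}$ or $\mathbf 1\{Y\ge0\}$ with $Y$ as in Lemma B.4. Then $\mathbb E|\chi-F(Y)|\le\Pr[|Y|\le\tau]+\Pr[|W|>\tau]\le121\kappa$, and the lemma with $\tau'=0$ proves the claim.

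Multiply $r$ such approximations, padding with the constant $1$ if needed. By Hölder's inequality, every intersection of at most $r$ halfspaces is within
$$122r\kappa+(1+\kappa^2)^r-1\le\delta/2$$
of some $\langle w,\Psi_0^{\otimes r}\rangle$ in $L_1(\nu)$, where $|w|\le H^r$.

Finally, minimize the convex loss $\mathbb E|\langle w,\Psi_0^{\otimes r}\rangle-l|$ over this ball by projected stochastic gradient descent with averaging. The dimension, the radius and the second moment of the subgradients are all $\mathsf P$. So $\mathsf P$ steps give excess loss at most $\delta/4$ with probability $0.9$. Clipping the result to $[0,1]$ does not increase its loss.

One run thus achieves accuracy $3\delta/4$ with probability at least $2/3$. Perform $O(\ln(2/\beta))$ runs, estimate each loss to within $\delta/8$, and return the best. $\blacksquare$

### B.7 Proof of Theorem 7.1

Let $\eta=1/(300C)$, and consider LPN with noise rate $\eta$ and secret $S$. By Hoeffding's inequality, $X=\sum_{i\in S}b_i$ lies within $\sqrt{n\ln(2/\eta)}$ of $|S|/2$ with probability at least $1-\eta$.

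Let $q(b)=\pm\prod_j(X-j)$, where $j$ ranges over the half-integers in this window. Choose the sign so that, inside the window, $q(b)<0$ exactly when $X$ is odd. The polynomial $q$ has no zeros on the cube. Its degree is at most $D=\lceil2\sqrt{n\ln(2/\eta)}\rceil+1$, so we can write $q(b)=\sum_{|J|\le D}w_J\prod_{i\in J}b_i$.

**The graph.** Join the source to the sink by two disjoint branches, numbered $0$ and $1$. Each branch is a series of blocks, one for each $J\subseteq[n]$ with $|J|\le D$. Block $J$ has one parallel edge for each $a\in\{0,1\}^J$. This graph does not depend on $S$, and it has $m=2^{O(\sqrt n\log n)}$ edges. Take $d=n$.

**The examples.** Given an LPN example $(b,l)$, draw $g\sim N(0,I)$ and put $z_i=(2b_i-1)|g_i|$. Then $z\sim N(0,I)$. Let $y$ be the path in branch $l$ that uses edge $b_J$ in every block $J$.

**OPT is small.** Give edge $a$ of block $J$ the cost $-M\sum_{i\in J}(2a_i-1)z_i$. In branch $1$, add the intercept $w_J$ to the all-ones edge of block $J$. For large enough $M$, we have $2M\min_i|z_i|>\max_J|w_J|$ with probability at least $1-\eta$. In that case, $b_J$ is the cheapest edge of every block. The best path in branch $1$ then costs exactly $q(b)$ more than the best path in branch $0$. The shortest path therefore equals $y$ unless the label was flipped or $X$ left the window. Hence $\mathrm{OPT}\le3\eta$.

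**Recovering the secret.** The assumed learner has error at most $1/50$. For any $b$, draw $z$ as above and let $h(b)$ be the branch of the predicted path. For uniform $b$, the bit $h(b)$ equals the noiseless parity with probability at least $0.97$. So $h(b)\oplus h(b\oplus\mathbf 1_i)=\mathbf 1\{i\in S\}$ with probability at least $0.94$. Majority votes recover $S$ with overall probability above $1/2$. The total time is $2^{O(\sqrt n\log n)}$, which contradicts the assumption. $\blacksquare$
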